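# Sharp Last-Iterate Guarantees for Spectral-Risk Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-risk-constrained policy optimization (SRCPO) trains a policy by switching between natural gradient steps on the reward and on the violated constraints. Its known guarantee is asymptotic and assumes a finite augmented state space. We determine the exact worst-case rate of its last iterate, without that assumption. After $T$ updates with the best nonincreasing learning rates, the error is $\Theta(T^{-1/4})$, whereas $O(T^{-1/2})$ is attainable with a single constraint. For learning rates $\alpha_t\downarrow0$, the worst-case error vanishes if and only if $\sum_t\alpha_t=\infty$ and $\alpha_T\sum_{t\le T}\alpha_t\to0$. In particular, it does not vanish for $\alpha_t=t^{-1/2}$. We then show that a soft switch removes this barrier. It solves the original spectral-risk-constrained problem to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2})$ updates per dual variable, and it does not need a strictly feasible policy.

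## 1 Introduction

Safe reinforcement learning (RL) maximizes reward subject to constraints on costs. An expected cost says little about rare failures, so risk-constrained RL (RCRL) instead constrains a risk measure, such as conditional value at risk (CVaR) or a general spectral risk measure [1]. Kim et al. [2] proposed SRCPO for this problem. It has an outer search over the dual variables of the risk measures and an inner policy update, which generalizes primal methods such as CRPO [3].

Their main result [2, Theorem 5.3] states that the inner update converges to an optimal policy. It assumes a finite augmented state space, a strictly feasible policy, and Robbins–Monro learning rates. Three issues remain.

First, the proof bounds a weighted sum of optimality gaps over the feasible iterates. This gives a good subsequence, but it does not control the policy held when training stops. Second, the augmented state contains $\gamma^n$ at time $n$, so the augmented space of a continuing task is infinite. Third, the outer guarantee [2, Theorem 6.3] applies the inner theorem to every dual variable, although strict feasibility can fail even at an optimal one.

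This paper resolves the three issues. Our contributions are the following.

- For the unmodified update and every weight strategy, we bound the error of the last iterate independently of the number of states. The rate is $O(T^{-1/4})$ in general and $O(T^{-1/2})$ for one constraint.
- We prove that $T^{-1/4}$ is exact, find the exact rate for $\alpha_t=t^{-p}$ with $1/2\le p<1$, and characterize the decreasing learning rates that converge uniformly. The hard instances have one decision, 32 actions, and at most six constraints.
- We give a soft-switching variant with rate $\tilde O(T^{-1/2})$ for the original RCRL problem, assuming only that this problem is feasible.

## 2 Related Work

Guarantees for safe RL can be grouped by how the constraints are handled. Primal methods descend from Polyak's switching subgradient method [4]. CRPO [3] attains $O(T^{-1/2})$ for a policy drawn at random from its nearly feasible iterates. We know of no earlier last-iterate rate, or matching lower bound, for this switching update.

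Last-iterate rates are known for Lagrangian methods under expectation constraints and strict feasibility [5, 6]. Lu et al. [6] need $\tilde O(\epsilon^{-2})$ gradient evaluations with a double loop and $\tilde O(\epsilon^{-3.5})$ with a warm-started single loop. The faster rates in their comparison assume an initial distribution with full support, which is impossible on the augmented space. For risk constraints, Lee et al. [7] obtain stationarity guarantees for optimized certainty equivalents, and Ren et al. [8] give conservative reformulations of spectral constraints.

Our analysis borrows several ideas. The KL potential is from Agarwal et al. [9], and using an earlier iterate as comparator follows Shamir and Zhang [10]. Inequality (7) is a discrete analogue of the central-path property studied by Müller and Cayci [11]. The limit-point argument is of the standard quasi-Fejér type, used for unconstrained policy mirror descent in [12]. Exponential penalties are classical [13], and other forms of soft switching appear in [14, 15]. Piecewise linear dual functions are used in [2, 16].

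## 3 Backgrounds

### 3.1 Constrained Markov Decision Processes

We consider a countable state space, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, a fixed initial distribution, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The discounted returns of the reward and of the $N$ costs are $G_R^\pi$ and $G^\pi_{C_i}$, and $J_R(\pi)=\mathbb E[G_R^\pi]$. Optimal values are taken over all randomized history-dependent policies.

For a constant $L\ge1$, we assume that reward returns from any state lie in $[0,1]$ and cost returns lie in $[0,1/L]$. A bounded problem takes this form after shifting the reward and applying a common rescaling.

### 3.2 Spectral Risk Measures

A spectrum is a nondecreasing function $\sigma:[0,1]\to[0,L]$ with integral one. It defines $\mathcal R_\sigma(X)=\int_0^1F_X^{-1}(u)\sigma(u)\,du$. For a nondecreasing, convex, $L$-Lipschitz function $g$ on $[0,1/L]$, the sub-risk measure is
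$$\mathcal R^g_\sigma(X)=\mathbb E[g(X)]+\int_0^1g^*(\sigma(u))\,du,\qquad g^*(y)=\max_{0\le x\le1/L}\{xy-g(x)\}.$$
These measures satisfy $\mathcal R_\sigma=\min_g\mathcal R^g_\sigma$ [16, 17].

### 3.3 Augmented State Spaces

As in [2], the augmented state at time $n$ is $\bar s_n=(s_n,\{e_{i,n}\}_{i=1}^N,b_n)$. Here $b_n=\gamma^n$, and $b_ne_{i,n}$ is the discounted $i$th cost paid so far. The reachable augmented states form a countable set. All trained policies are Markov on this set.

## 4 Proposed Method

The RCRL problem is
$$V^*=\sup_\pi J_R(\pi)\quad\text{s.t.}\quad\mathcal R_{\sigma_i}(G^\pi_{C_i})\le d_i\ \ \forall i.\tag{1}$$
Fixing dual functions $g_1,\dots,g_N$ gives the *inner problem*
$$J^*=\sup_\pi J_R(\pi)\quad\text{s.t.}\quad v_i(\pi):=\mathcal R^{g_i}_{\sigma_i}(G^\pi_{C_i})-d_i\le0\ \ \forall i.\tag{2}$$
The *outer problem* is to choose the $g_i$. We measure a policy for (2) by
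$$\operatorname{err}(\pi)=\max\{0,\ J^*-J_R(\pi),\ v_1(\pi),\dots,v_N(\pi)\},$$
which is at most one when (2) is feasible.

Section 5 determines the rate of the SRCPO update for (2) and introduces a faster variant. Section 6 uses the variant to solve (1). As in the theory of [2], values and advantages are exact.

## 5 Inner Problem: Last Iterate of the Switching Update

### 5.1 Risk Value Functions

Following [2], let $V_i^\pi(\bar s)$ and $Q_i^\pi(\bar s,a)$ be the expected values of $g_i$ at the total cost, past and future, when $\pi$ is followed from $\bar s$ or $(\bar s,a)$. The risk advantage is $A_i^\pi=(Q_i^\pi-V_i^\pi)/b$, and $A_R^\pi$ is the usual reward advantage. For any policy $\pi$ and a Markov policy $\pi'$, define
$$D(\pi\|\pi')=\mathbb E_\pi\sum_{n\ge0}\gamma^nD_{\rm KL}\big(\pi(\cdot\mid\text{history}_n)\,\|\,\pi'(\cdot\mid\bar s_n)\big).$$
The next lemma is [2, Theorem 5.2] in the form we need, combined with Pinsker's inequality.

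**Lemma 5.1.** *Let $(J,A)$ be $(J_R,A_R)$ or $(v_i,A_i)$. Then $A^{\pi'}(\bar s,\cdot)$ ranges over an interval of length at most one, and*
$$J(\pi)-J(\pi')=\mathbb E_\pi\sum_n\gamma^nA^{\pi'}(\bar s_n,a_n),\qquad|J(\pi)-J(\pi')|\le\sqrt{HD(\pi\|\pi')/2}.$$

All proofs are in Appendix A.

### 5.2 Policy Update Rule

For $f=c_0J_R+\sum_ic_iv_i$, write $A_f=c_0A_R+\sum_ic_iA_i$ and $\|f\|=\sum_{i\ge0}|c_i|$. Under the softmax parameterization, a natural gradient step on $f_t$ is
$$\pi_{t+1}(a|\bar s)\propto\pi_t(a|\bar s)\exp\big(\alpha_tA^{\pi_t}_{f_t}(\bar s,a)\big).\tag{3}$$
A factor $1/(1-\gamma)$ is absorbed into $\alpha_t>0$, and $\pi_1$ is uniform. SRCPO uses
$$f_t=\begin{cases}J_R-\alpha_t\sum_i\lambda_{t,i}v_i&\text{if }\pi_t\text{ is feasible},\\ \alpha_t\nu_tJ_R-\sum_i\lambda_{t,i}v_i&\text{otherwise}.\end{cases}\tag{4}$$
All weights are nonnegative. In the first case, $\sum_i\lambda_{t,i}\le\Lambda$. In the second, $\nu_t\le\Lambda$ and $\lambda_t$ is a probability vector supported on the violated constraints. Any such choice is a *weight strategy*. CRPO with exact values and zero tolerance is an example with $\Lambda=0$.

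### 5.3 Convergence Analysis

Assume, as in [2], that some policy has $v_i\le-\eta$ for all $i$, where $0<\eta\le1$. Define
$$\tau_T=\sum_{t\le T}\alpha_t,\qquad K=\Lambda+H\big(1+\Lambda\sup_t\alpha_t\big)^2,\qquad E_T=H\log|\mathcal A|+K\sum_{t\le T}\alpha_t^2.$$
Let $t_0$ be the first index with $\tau_{t_0}\ge\eta\tau_T/8$.

**Theorem 5.2.** *For every weight strategy and every $T$,*
$$\operatorname{err}(\pi_{T+1})\le\frac{8E_T}{\eta\tau_T}+K\Big(\sum_{t=t_0}^T\alpha_t^2\Big)^{1/2}.$$
*If $N=1$ and the learning rates are nonincreasing, the last term can be replaced by $2K\alpha_{t_0}$.*

The bound holds along every run, so it also covers adaptively chosen learning rates. Taking $\alpha_t=t^{-3/4}$ gives $O(T^{-1/4})$. For $N=1$, taking $\alpha_t=T^{-1/2}$ gives $O(T^{-1/2})$.

**Corollary 5.3.** *Suppose $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then $\operatorname{err}(\pi_t)\to0$, and every pointwise limit point of $(\pi_t)$ is optimal. If the updates affect only finitely many augmented states, there is one optimal policy $\pi^\circ$ such that $\pi_t\to\pi^\circ$ at every state that $\pi^\circ$ visits.*

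### 5.4 Lower Bounds

The square-root term in Theorem 5.2 has a concrete cause. Training can make the strictly safe actions exponentially unlikely. The policy can then alternate for a long time between two almost opposite constraints, while the small component that they share pushes it sideways.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma$, the spectra, $T$, and learning rates $1\ge\alpha_1\ge\dots\ge\alpha_T>0$. Let $\Lambda=0$. There are inner problems with $|\mathcal A|=32$ and $\eta=1/64$ as follows.*

*(a) There is one with $N=6$ on which the strategy that selects the violated constraint of smallest index has $\operatorname{err}(\pi_{T+1})\ge cT^{-1/4}$.*

*(b) Suppose $\alpha_t\tau_t\le\Gamma$ for all $t\le T$, where $\Gamma\ge1$. Then there is one with $N=4$ on which every weight strategy has*
$$J^*-J_R(\pi_{T+1})\ge\frac c\Gamma\min\Big\{1,\ \frac1{\tau_T}+\sqrt{\alpha_T\tau_T}\Big\}.$$

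Part (a) allows learning rates tuned to $T$. Part (b) shows that a better choice among the violated constraints does not help.

To combine the bounds, fix $\gamma$, $\Lambda\ge0$, $\eta\le1/64$, and a bound of at least 32 on $|\mathcal A|$. Let $\mathcal E_T$ be the supremum of $\operatorname{err}(\pi_{T+1})$ over all inner problems and weight strategies with these parameters.

**Corollary 5.5.** *For prescribed nonincreasing learning rates in $(0,1]$:*

1. *The infimum of $\mathcal E_T$ over all such learning rates is $\Theta(T^{-1/4})$.*
2. *If $\alpha_t=t^{-p}$ with $1/2\le p<1$, then $\mathcal E_T=\Theta(T^{-\min\{1-p,\ p-1/2\}})$.*
3. *If $\alpha_t\to0$, then $\mathcal E_T\to0$ if and only if $\tau_T\to\infty$ and $\alpha_T\tau_T\to0$.*

### 5.5 Soft Switching

The drift can be prevented by letting the weights vary smoothly with the constraint values. For $\delta\in(0,1]$, we use (3) with
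$$\alpha_t=\frac\delta H,\qquad f_t=\frac{J_R-\sum_i\omega_{t,i}v_i}{1+\sum_i\omega_{t,i}},\qquad\omega_{t,i}=\frac1Ne^{v_i(\pi_t)/\delta}.\tag{5}$$
This is a normalized natural gradient step on the score
$$\Phi(\pi)=J_R(\pi)-\frac\delta N\sum_ie^{v_i(\pi)/\delta}.$$
Let $m=\lceil2H^2\log|\mathcal A|/\delta^2\rceil$.

**Theorem 5.6.** *Under (5), $\Phi(\pi_t)$ is nondecreasing, even if (2) is infeasible. If a policy $\pi$ has $v_i(\pi)\le\delta$ for all $i$, then $\Phi(\pi_t)\ge J_R(\pi)-9\delta$ for all $t\ge m$.*

## 6 Outer Problem: Dual Optimization without Strict Feasibility

Strict feasibility is not a harmless assumption in the outer problem. For CVaR at level $u\in(0,1)$, the sub-risk measure with threshold $\beta$ is $\beta+\mathbb E[(X-\beta)_+]/(1-u)$, which is at least $\beta$. A policy with deterministic cost return $d$ meets the bound $d$ only for $\beta=d$. For that $\beta$, no policy is strictly feasible.

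### 6.1 Parameterization

Let $B$ be the set of nondecreasing $M$-tuples with entries in $\{0,\frac1{ML},\dots,\frac1L\}$. Then $|B|=\binom{2M}M\le4^M$. For $\beta\in B$, put
$$g_\beta(x)=\frac LM\sum_{j=1}^M(x-\beta[j])_+.$$

**Lemma 6.1.** *Every random variable $X\in[0,1/L]$ satisfies*
$$\mathcal R_\sigma(X)\le\min_{\beta\in B}\mathcal R_\sigma^{g_\beta}(X)\le\mathcal R_\sigma(X)+2/M.$$

### 6.2 Optimization

We retain the softmax sampler of [2] and give it the score $\Phi_{\boldsymbol\beta}$ of the inner problem indexed by $\boldsymbol\beta\in B^N$. No exact-penalty constant is needed.

> **Algorithm 1: Soft-switching SRCPO**
>
> **Input:** accuracy $\delta\in(0,1]$ and failure probability $\zeta\in(0,1)$.
>
> 1. Set $M=\lceil2/\delta\rceil$, $\alpha'=\log(4^{MN}/\zeta)/(m\delta)$, and $\phi\equiv0$.
> 2. For each $\boldsymbol\beta\in B^N$, generate $\pi_{\boldsymbol\beta,1},\dots,\pi_{\boldsymbol\beta,2m}$ by (5).
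> 3. For $m<t\le2m$, add $\alpha'\Phi_{\boldsymbol\beta}(\pi_{\boldsymbol\beta,t})$ to each $\phi(\boldsymbol\beta)$.
>
> **Output:** $\hat\pi=\pi_{\boldsymbol\beta,2m}$, with $\boldsymbol\beta$ drawn with probability proportional to $e^{\phi(\boldsymbol\beta)}$.

**Theorem 6.2.** *If (1) is feasible, then with probability at least $1-\zeta$,*
$$J_R(\hat\pi)\ge V^*-10\delta,\qquad\mathcal R_{\sigma_i}(G^{\hat\pi}_{C_i})\le d_i+\delta\log(11N/\delta)\quad\forall i.$$

Accuracy $\epsilon$ therefore takes $\tilde O(H^2/\epsilon^2)$ updates per dual variable. The guarantee concerns the original spectra, and it compares against all history-dependent policies.

## 7 Conclusions and Limitations

The last iterate of the SRCPO update converges in value on the full augmented state space, and its best worst-case rate is exactly $T^{-1/4}$. A soft switch improves the rate to $\tilde O(T^{-1/2})$ and removes strict feasibility.

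The lower bounds are worst-case statements: the instance depends on $T$ and on the prescribed learning rates. They use strategies with $\Lambda=0$, and they leave the cases $N=2,3$ open. All results assume exact evaluation. Algorithm 1, like tabular SRCPO, keeps one policy per dual variable, so our bounds count updates and do not imply polynomial running time.

## Appendix A: Proofs

### A.1 Lemma 5.1 and basic inequalities

*Proof of Lemma 5.1.* Every trajectory through $\bar s$ has total $i$th cost in $[be_i,be_i+b/L]$. Since $g_i$ is $L$-Lipschitz, one interval of length $b$ contains $Q_i^{\pi'}(\bar s,\cdot)$, $V_i^{\pi'}(\bar s)$, and $g_i(G_{C_i})$ for all these trajectories. This proves the range claim.

Since $Q_i^{\pi'}(\bar s,a)=\mathbb E[V_i^{\pi'}(\bar s')\mid\bar s,a]$,
$$\mathbb E_\pi\sum_{n<k}\gamma^nA_i^{\pi'}(\bar s_n,a_n)=\mathbb E_\pi V_i^{\pi'}(\bar s_k)-\mathbb E\,g_i(G^{\pi'}_{C_i}).$$
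Let $k\to\infty$ and use $|V_i^{\pi'}(\bar s_k)-g_i(G_{C_i})|\le\gamma^k$ to obtain the identity. The reward case is the usual telescoping sum.

Advantages have mean zero under $\pi'$. Hence $|J(\pi)-J(\pi')|$ is at most the expected discounted sum, under $\pi$, of the total variation distances between the two action distributions. Pinsker's inequality and Cauchy–Schwarz give the last claim. ∎

By dominated convergence, the total variation bound also shows that $J$ is continuous under pointwise convergence of Markov policies.

**Lemma A.1.** *For the step (3) and any policy $\pi$,*
$$D(\pi\|\pi_t)-D(\pi\|\pi_{t+1})=\alpha_t\big(f_t(\pi)-f_t(\pi_t)\big)-r_t(\pi),\qquad0\le r_t(\pi)\le H\alpha_t^2\|f_t\|^2/8.$$

*Proof.* Let $Z_t(\bar s)$ be the normalizer in (3). Jensen's inequality and Hoeffding's lemma give $0\le\log Z_t\le\alpha_t^2\|f_t\|^2/8$. Take the expected discounted sum of $\log(\pi_{t+1}/\pi_t)=\alpha_tA^{\pi_t}_{f_t}-\log Z_t$ under $\pi$, and apply Lemma 5.1. ∎

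For rule (4), let $\ell_t=J_R$ on feasible steps and $\ell_t=-\sum_i\lambda_{t,i}v_i$ on the others.

**Lemma A.2.** *For $k\le l$ and any policy $\pi$,*
$$D(\pi\|\pi_{l+1})+\sum_{t=k}^l\alpha_t\big(\ell_t(\pi)-\ell_t(\pi_t)\big)\le D(\pi\|\pi_k)+K\sum_{t=k}^l\alpha_t^2,\tag{6}$$
$$\sum_{t=k}^l\alpha_t\big(\ell_t(\pi)-\ell_t(\pi_{l+1})\big)\le D(\pi\|\pi_k)+K\sum_{t=k}^l\alpha_t^2.\tag{7}$$
*Moreover, step $t$ changes $J_R$ and each $v_i$ by at most $K\alpha_t$.*

*Proof.* Since $\|f_t\|\le1+\alpha_t\Lambda$, we have $r_t\le(K-\Lambda)\alpha_t^2$. Each of $J_R$ and $v_i$ has a range of length at most one, and $\|f_t-\ell_t\|\le\alpha_t\Lambda$. So replacing $f_t$ by $\ell_t$ changes a difference of two values by at most $\alpha_t\Lambda$. Summing Lemma A.1 gives (6).

Next, subtract the summed identity for the comparator $\pi_{l+1}$ from the one for $\pi$:
$$\sum_{t=k}^l\alpha_t\big(f_t(\pi)-f_t(\pi_{l+1})\big)=D(\pi\|\pi_k)-D(\pi\|\pi_{l+1})-D(\pi_{l+1}\|\pi_k)+\sum_{t=k}^l\big(r_t(\pi)-r_t(\pi_{l+1})\big).$$
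Dropping the nonpositive terms and replacing $f_t$ by $\ell_t$ gives (7).

Finally, $D(\pi_t\|\pi_{t+1})=r_t(\pi_t)\le K\alpha_t^2$. Lemma 5.1 and $H\le K$ give the last claim. ∎

### A.2 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Write $\tau=\tau_T$ and $E=E_T$. We may assume $E\le\eta\tau/2$, since otherwise the bound exceeds one. Let $\mathcal N$ be the set of $t\le T$ for which $\pi_t$ is feasible, and let $\tau^{\mathcal N}_t=\sum_{j\in\mathcal N,\,j\le t}\alpha_j$. Note that $D(\pi\|\pi_1)\le H\log|\mathcal A|$ for all $\pi$.

**A good late iterate.** Apply (6) on $[1,T]$ to the strictly feasible policy. This gives $\eta(\tau-\tau_T^{\mathcal N})-\tau_T^{\mathcal N}\le E$, so $\tau^{\mathcal N}_T\ge\eta\tau/4$.

For any feasible comparator, the terms of (6) with $t\notin\mathcal N$ are nonnegative. Taking the supremum over feasible comparators gives
$$\sum_{t\in\mathcal N}\alpha_t\big(J^*-J_R(\pi_t)\big)\le E,$$
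and each summand is nonnegative.

Let $t_1\ge t_0$ be the first index with $\tau^{\mathcal N}_{t_1}\ge\eta\tau/8$. The steps in $\mathcal N\cap[t_1,T]$ have total size at least $\eta\tau/8$. Let $k$ maximize $J_R(\pi_k)$ over this set. Then
$$J^*-J_R(\pi_k)\le8E/(\eta\tau).\tag{8}$$

**Drift from that iterate.** Apply (6) on $[k,T]$ with $\pi=\pi_k$. Terms with $t\in\mathcal N$ are nonnegative by the choice of $k$. The other terms are nonnegative because $\pi_k$ is feasible. Hence
$$D(\pi_k\|\pi_{T+1})\le K\sum_{t=t_0}^T\alpha_t^2.$$
Lemma 5.1 and (8) prove the general bound.

**One constraint.** Now $\ell_t$ is either $J_R$ or $-v_1$. If $\ell_t=\ell$ throughout $[j,T]$, then (7) with $\pi=\pi_j$ gives
$$\ell(\pi_{T+1})\ge\ell(\pi_j)-K\alpha_j.\tag{9}$$
Consider the last step in $\mathcal N$, whose index is at least $t_0$. After it, $v_1\le K\alpha_{t_0}$. Applying (9) to any remaining steps gives $v_1(\pi_{T+1})\le2K\alpha_{t_0}$.

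If all steps in $[k,T]$ are feasible, (8) and (9) bound the reward gap. Otherwise, let $j>k$ be the last infeasible step. For feasible $\pi$, inequality (7) on $[1,j-1]$ gives
$$\tau^{\mathcal N}_{j-1}\big(J_R(\pi)-J_R(\pi_j)\big)+\big(\tau_{j-1}-\tau^{\mathcal N}_{j-1}\big)\big(v_1(\pi_j)-v_1(\pi)\big)\le E.$$
The second term is nonnegative and $\tau^{\mathcal N}_{j-1}\ge\eta\tau/8$. Thus (8) also holds for $\pi_j$. Step $j$ loses at most $K\alpha_{t_0}$ of reward. By (9), the remaining steps together lose at most the same amount. ∎

*Proof of Corollary 5.3.* Here $E_T$ is bounded, $\tau_T\to\infty$, and $t_0\to\infty$. Thus $\operatorname{err}(\pi_t)\to0$. Limit points exist by a diagonal argument, and they are optimal by continuity.

Let $\pi^\circ$ be a limit point. Its summands in (6) are nonnegative, so
$$\sup_{l\ge k}D(\pi^\circ\|\pi_l)\le D(\pi^\circ\|\pi_k)+K\sum_{t\ge k}\alpha_t^2.$$
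If only finitely many states are updated, $D(\pi^\circ\|\pi_k)$ is a finite sum that tends to zero along a subsequence converging to $\pi^\circ$. Hence $D(\pi^\circ\|\pi_l)\to0$ along the whole sequence. ∎

### A.3 Proofs of Theorem 5.4 and Corollary 5.5

**Cube problems.** Consider a reward $\langle r,x\rangle$ and constraints $\langle c_i,x\rangle+c_{i,0}\le0$ on $[-1,1]^5$, with $\|r\|_1,\|c_i\|_1\le4$. We realize this as an inner problem with one decision $a\in\{\pm1\}^5$, followed by an absorbing state without reward or cost. Set
$$R(a)=\frac{4+\langle r,a\rangle}8,\qquad C_i(a)=\frac{4+\langle c_i,a\rangle}{8L},\qquad d_i=\frac{4-c_{i,0}}8,\qquad g_i(x)=Lx.$$
Then $g_i^*(\sigma_i(u))=0$. Reward gaps and constraint values are therefore one eighth of those of the cube problem at $x=\mathbb E[a]$.

With $\Lambda=0$, the iterates have the form $\pi_t(a)\propto e^{\langle\theta_t,a\rangle}$, with $\theta_1=0$. Their mean action is $\tanh\theta_t$, taken coordinatewise. Put $h_t=\alpha_t/8$. A reward step adds $h_tr$ to $\theta_t$, and a step on constraint $i$ subtracts $h_tc_i$.

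In Lemmas A.3–A.5, we work with the cube problem and write $\tau_t=\sum_{j\le t}h_j$ and $\tau=\tau_T$. The coordinates of $\theta$ are $(z,y,w,u,q)$, and a hat denotes $\tanh$. We set
$$\psi=(1-\hat z)/4,\qquad\text{so that}\qquad0<\psi\le\tfrac12\min\{1,e^{-2z}\}.$$
Each constraint below is at most $-1/8$ at the origin. The uniform policy therefore has margin $\eta=1/64$.

**Alternating orbits.** For $k\le l$, define $o_l=h_l/2$ and $o_t=h_t-o_{t+1}$ for $k\le t<l$. Since $h_t$ is nonincreasing, backward induction gives
$$h_l/2\le o_t\le h_t-h_l/2.$$
Write $o(k,l)=o_k$. Suppose a coordinate has absolute value $o(k,l)$ at time $k$, and each step $t$ moves it by $h_t$ against its sign. Then its absolute value at time $t\le l$ is $o_t$. In particular, its hyperbolic tangent has absolute value at least $h_l/3$ at all these times.

**Lemma A.3.** *There is a cube problem with final reward gap at least $\frac15\min\{1,1/\tau\}$.*

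*Proof.* Take all constraints equal to $-1/4$, and take the reward $\chi\hat y$ with $\chi=\min\{1,1/\tau\}$. Then $y_{T+1}\le1$, so the gap is at least $\chi(1-\tanh1)\ge\chi/5$. ∎

**Lemma A.4.** *Suppose $T$ exceeds an absolute constant and $\tau\ge T^{1/4}$. There is a cube problem with six constraints on which the smallest-index strategy ends with a violation of at least $T^{-1/4}/100$.*

*Proof.* Let $l_1$ be the last index with $h_t\ge\tau/(4T)$, and let $l_2\ge l_1$ be the last index with $h_t\ge T^{-2}$. Then $\tau_{l_1}\ge3\tau/4$. Let $j$ be the first index with $\tau_{j-1}\ge\tau/2$. Since $\tau_j\le\tau/2+2$, we have $j<l_1$.

Put $\kappa=T^{-1/4}/(10\tau)$ and $\psi^\circ=(1-\tanh\tau_{j-2})/4\le1/8$. The reward is $\hat z$, and the constraints are
$$v_{1,2}=\pm\hat u+\kappa\hat w-\psi,\qquad v_{3,4}=\pm\hat q-\psi,\qquad v_5=-\hat w-\psi,\qquad v_6=\mu\hat u+\mu'\hat q+\psi^\circ-\psi.$$
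Here $\mu=o(j+1,l_1)/h_j<1$, and $\mu'\in[0,1]$ is chosen below.

All steps before $j$ are reward steps, and only $v_6$ is violated at time $j$. Step $j$ sets $u=-o(j+1,l_1)$ and $q=-\mu'h_j$. No step lowers $z$ by more than $h_t/4$. From time $j$ on, we therefore have $z\ge\tau/4$ and $\psi\le T^{-3}$.

While the steps are on $v_1$ or $v_2$, we have $|w|\le\kappa\tau$. Hence
$$|\kappa\hat w-\psi|\le\kappa^2\tau+T^{-3}\le\frac\tau{100T}+T^{-3}<\frac{h_{l_1}}3.$$
By induction, $u$ follows its alternating orbit, and all steps in $(j,l_1]$ are on $v_1$ or $v_2$. Each lowers $w$ by $\kappa h_t$.

Such steps continue until the first time $k>l_1$ at which $v_1,v_2\le0$. Set $k=T+1$ if there is no such time. The index $k$ does not depend on $\mu'$.

If $k>l_2$, set $\mu'=0$. Otherwise, set $\mu'=o(k,l_2)/h_j$. In that case all steps in $[k,l_2]$ are on $v_3$ or $v_4$. Indeed, $|\hat q|\ge T^{-2}/3>\psi$ along the orbit. These steps also preserve $v_1,v_2\le0$, because they fix $u,w$ and increase $\psi$.

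The steps after $l_2$ move $w$ by at most $1/T$ in total. Thus
$$w_{T+1}\le-\kappa(\tau/4-2)+1/T\le-T^{-1/4}/50,$$
which gives $v_5\ge T^{-1/4}/100$ at time $T+1$. ∎

**Lemma A.5.** *Let $\varepsilon=10^{-4}$, and suppose $\tau$ exceeds an absolute constant. Let $1/\tau\le\Delta\le\min\{1,\sqrt{h_T\tau}\}$. Assume that $h_t\le\varepsilon\Delta$ whenever $\tau_t\ge\tau/8$. There is a cube problem with four constraints on which every strategy has final reward gap at least $\Delta/400$.*

*Proof.* Put $\kappa=\Delta/(100\tau)$ and $\iota=e^{-\tau/10}$. The assumptions give $h_T\ge\tau^{-3}$, $\kappa\ge\tau^{-2}/100$, and $\kappa\Delta\le h_T/100$. For large $\tau$, it follows that
$$\iota<\frac{\kappa h_T}{3\tau}\le\min\Big\{\frac{h_T}{10},\frac{\varepsilon\Delta}4\Big\},\qquad\text{and}\qquad\psi\le\iota\ \text{ whenever }z\ge\frac\tau{16}-1.\tag{10}$$
The reward is $\hat z+\hat w+\hat y/\tau$. The constraints are
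$$v_1=2\hat w-\psi,\qquad v_2=2\hat q+\mu\hat u+\kappa(\hat y-y^\circ)-\psi,\qquad v_{3,4}=\pm\hat u+\kappa\Xi-\psi,$$
where $\Xi=\hat w-\Delta+8(\hat y-y^\circ)$. The parameters $y^\circ,\mu\in(0,1)$ are chosen below. We show that at most one constraint is violated at each step, so all strategies coincide.

**Step 1: the run with $v_1$ alone.** Let $a$ and $b$ be the total sizes of the reward steps and the constraint steps before time $t$. Then $a+b=\tau_{t-1}$, $w_t=a-2b$, $z_t=a-b/4$, and $y_t=a/\tau$.

A reward step occurs exactly when $\hat w\le\psi/2$, and $\psi/2\in(0,1/4]$. Hence $|w_t|\le2$, and
$$z_t=\frac{7\tau_{t-1}+5w_t}{12}\ge\frac{\tau_{t-1}}2-1,\qquad y_t=\frac{2\tau_{t-1}+w_t}{3\tau}.\tag{11}$$
Once $\tau_{t-1}\ge\tau/8$, the switching threshold for $w$ lies in $(0,\varepsilon\Delta]$, and $h_t\le\varepsilon\Delta$. The interval $[-2\varepsilon\Delta,2\varepsilon\Delta]$ is then invariant. From outside, $w$ moves toward it by at least $h_t$ and cannot jump over it. Therefore
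$$|w_t|\le2\varepsilon\Delta\quad\text{whenever }\tau_{t-1}\ge\tau/4.\tag{12}$$

Consider the steps with $\tau_{t-1}\ge\tau/2$ and $\tau_t\le2\tau/3$. Their reward and constraint sizes $a',b'$ satisfy $a'+b'\ge\tau/6-2$ and $|a'-2b'|\le4$. If no two reward steps were consecutive, monotonicity of $h_t$ would give $a'\le b'+1$. That would force $a'+b'\le11$, which is false for large $\tau$.

So this block contains consecutive reward steps $j-1$ and $j$. Define $y^\circ=\hat y_{j-1}$ and $\mu=o(j+1,T)/h_j$.

**Step 2: the full run agrees with this run up to time $j$.** We evaluate the other constraints along the run of Step 1. There $u=q=0$ and $y$ is nondecreasing, so $v_2<0$ before time $j$.

If $\tau_{t-1}<\tau/4$, then (11) gives
$$\hat y_t-y^\circ\le\tanh(1/6+1/\tau)-\tanh(1/3-1/\tau)\le-1/8,$$
so $\Xi<0$. For the other $t\le j$, (12) gives $\Xi\le(10\varepsilon-1)\Delta<0$. Hence $v_3,v_4<0$ through time $j$.

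At time $j$ we have $v_1\le0$. Since $\tanh'\ge1/3$ on $[0,1]$, (10) gives $v_2\ge\kappa h_T/(3\tau)-\iota>0$. Step $j$ of the full run is therefore on $v_2$. It sets $u=-o(j+1,T)$ and $q=-2h_j$.

**Step 3: all later steps are on $v_3$ or $v_4$.** Suppose this holds for the steps in $(j,t)$, with $u$ following its alternating orbit. The steps from $j$ on have total size at most $\tau/2$. Hence
$$z_t\ge\tau/8-1,\qquad w_t=w_j-\kappa(\tau_{t-1}-\tau_j),\qquad-\Delta/25\le\hat y_t-y^\circ\le\varepsilon\Delta.$$
In particular, $\psi\le\iota$ and $|\Xi|\le2\Delta$. For $t\le T$, the constraints behave as follows.

- Neither $w$ nor $z$ has increased since time $j$, so $v_1\le0$.
- We have $v_2\le-2\tanh(2h_j)+h_j+\kappa\Delta<0$.
- We have $|\kappa\Xi-\psi|\le h_T/50+h_T/10<h_T/3\le|\hat u|$. So exactly one of $v_3,v_4$ is violated, and its step moves $u$ against its sign.

This completes the induction.

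**Step 4: the loss.** Since $\tau-\tau_j\ge\tau/3$, we have $w_{T+1}\le2\varepsilon\Delta-\Delta/300$. Thus $\hat w_{T+1}\le-0.003\Delta$. The iterate at time $j-1$ is feasible, and its reward exceeds the final reward by at least
$$-4\iota+(0.003-2\varepsilon)\Delta-\varepsilon\Delta\ge\Delta/400.$$
The three terms come from $\hat z$, $\hat w$, and $\hat y$. ∎

*Proof of Theorem 5.4.* We keep the notation $\tau=\sum_{t\le T}h_t$. For (a), use Lemma A.4 when it applies. Otherwise $\tau<T^{1/4}$ or $T$ is bounded, and Lemma A.3 suffices.

For (b), let $\Delta=\min\{1,\sqrt{h_T\tau}\}$. The hypothesis implies $h_t\le\Gamma/\tau$ whenever $\sum_{j\le t}h_j\ge\tau/8$. If $\tau$ is large and $\Delta\ge\Gamma/(\varepsilon\tau)$, Lemma A.5 applies, and $\Delta\ge1/\tau$. Otherwise $\min\{1,1/\tau\}$ is at least a constant multiple of $\Delta/\Gamma$, and we use Lemma A.3.

In both cases the gap is at least a constant multiple of $\min\{1,1/\tau+\Delta\}/\Gamma$. Returning from the cube problem to the inner problem changes only the constant. ∎

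*Proof of Corollary 5.5.* We return to $\tau_T=\sum_{t\le T}\alpha_t$.

For $1/2<p<1$, we have $E_T=O(1)$, $\tau_T=\Theta(T^{1-p})$, and $t_0=\Theta(T)$. Theorem 5.2 gives $\mathcal E_T=O(T^{p-1}+T^{1/2-p})$. For $p=1/2$, this bound is trivial. Theorem 5.4(b) with $\Gamma=1/(1-p)$ matches it, which proves claim 2. Claim 1 follows from $p=3/4$ and Theorem 5.4(a).

For sufficiency in claim 3, note that $\alpha_t\to0$ and $\tau_T\to\infty$ imply $E_T/\tau_T\to0$ and $t_0\to\infty$. Also,
$$\sum_{t=t_0}^T\alpha_t^2\le\alpha_{t_0}\tau_T\le\frac8\eta\,\alpha_{t_0}\tau_{t_0}\to0.$$
Conversely, Lemma A.3 shows that $\tau_T\to\infty$ is necessary. Suppose this holds but $\alpha_T\tau_T\not\to0$. Since $\alpha_t\to0$, Lemma A.5 applies with one fixed $\Delta>0$ for infinitely many $T$. Hence $\mathcal E_T\not\to0$. ∎

### A.4 Proof of Theorem 5.6

Let $\Omega_t=\sum_i\omega_{t,i}$, and note that $\|f_t\|=1$.

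**Monotonicity.** Put $D_t=D(\pi_{t+1}\|\pi_t)$ and $\Delta_i=v_i(\pi_{t+1})-v_i(\pi_t)$. Lemma A.1, applied to $\pi_{t+1}$ and to $\pi_t$, gives
$$f_t(\pi_{t+1})-f_t(\pi_t)\ge HD_t/\delta,\qquad D(\pi_t\|\pi_{t+1})\le\delta^2/(8H).$$
By Lemma 5.1, $\Delta_i^2\le HD_t/2$ and $|\Delta_i|\le\delta/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi(\pi_{t+1})-\Phi(\pi_t)\ge(1+\Omega_t)\big(f_t(\pi_{t+1})-f_t(\pi_t)\big)-\sum_i\omega_{t,i}\frac{\Delta_i^2}\delta\ge\Big(1+\frac{\Omega_t}2\Big)\frac{HD_t}\delta\ge0.$$

**A good iterate.** Summing Lemma A.1 gives
$$\frac1m\sum_{t\le m}\big(f_t(\pi)-f_t(\pi_t)\big)\le\frac{H^2\log|\mathcal A|}{m\delta}+\frac\delta8\le\delta.$$
Choose $t\le m$ whose summand is at most $\delta$, and let $x_i=v_i(\pi_t)/\delta$. Because $v_i(\pi)\le\delta$,
$$J_R(\pi)-J_R(\pi_t)+\delta\sum_i\omega_{t,i}(x_i-1)\le\delta(1+\Omega_t).$$
Using $\max_xe^x(3-x)=e^2$, we obtain
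$$J_R(\pi)-\Phi(\pi_t)\le\delta+\frac\delta N\sum_ie^{x_i}(3-x_i)\le(1+e^2)\delta\le9\delta.$$
Monotonicity extends this bound to all later iterates. ∎

### A.5 Proofs of Lemma 6.1 and Theorem 6.2

*Proof of Lemma 6.1.* Integrating $g(F_X^{-1}(u))+g^*(\sigma(u))\ge F_X^{-1}(u)\sigma(u)$ gives the lower bound. Equality holds for $g_X(x)=\int_0^x\sigma(F_X(y))\,dy$. Indeed, the integrand is at most $\sigma(u)$ to the left of $F_X^{-1}(u)$ and at least $\sigma(u)$ to its right.

On each grid cell, replace this integrand by its value at the left endpoint, rounded down to a multiple of $L/M$. The resulting step function is $g_\beta'$ for some $\beta\in B$. Each of the two operations lowers the integral by at most $1/M$, so $0\le g_X-g_\beta\le2/M$. Hence $\mathbb E[g_\beta(X)]\le\mathbb E[g_X(X)]$ and $g_\beta^*\le g_X^*+2/M$, which gives the upper bound. ∎

*Proof of Theorem 6.2.* Take feasible policies for (1) whose rewards tend to $V^*$. By Lemma 6.1, each satisfies $v_i\le\delta$ for all $i$ under some $\boldsymbol\beta\in B^N$. Since $B^N$ is finite, one choice $\boldsymbol\beta^\circ$ serves infinitely many of them. Theorem 5.6 then gives
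$$\Phi_{\boldsymbol\beta^\circ}(\pi_{\boldsymbol\beta^\circ,t})\ge V^*-9\delta\qquad\text{for }t\ge m.$$

Call $\boldsymbol\beta$ bad if $\Phi_{\boldsymbol\beta}(\pi_{\boldsymbol\beta,2m})<V^*-10\delta$. By monotonicity, all earlier scores of a bad $\boldsymbol\beta$ are also below this level. Thus $\phi(\boldsymbol\beta)\le\phi(\boldsymbol\beta^\circ)-\alpha'm\delta$. The probability of drawing a bad $\boldsymbol\beta$ is at most $4^{MN}e^{-\alpha'm\delta}=\zeta$.

For any other draw, $J_R(\hat\pi)\ge\Phi_{\boldsymbol\beta}(\hat\pi)\ge V^*-10\delta$, and
$$\frac\delta Ne^{v_i(\hat\pi)/\delta}\le J_R(\hat\pi)-\Phi_{\boldsymbol\beta}(\hat\pi)\le1+10\delta\le11.$$
Finally, $\mathcal R_{\sigma_i}(G^{\hat\pi}_{C_i})-d_i\le v_i(\hat\pi)$ by Lemma 6.1, which gives the constraint bound. ∎
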